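# Best approximation of increasing convex-along-rays functions by maxima of min-type functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous increasing convex-along-rays function on $\mathbf R^n_+$, $n\ge2$. Let $N(K,\varepsilon)$ be the least number of shifted min-type functions whose maximum lies between $f-\varepsilon$ and $f$ on $K$. For every compact set $K$ in the interior of the domain of $f$, we prove that $\varepsilon^{n-1/2}N(K,\varepsilon)$ converges, as $\varepsilon\to0$, to an integral involving the derivatives of $f$ and a translative covering density. No smoothness is assumed. The formula remains valid on compact normal sets on which $f$ is Hölder continuous with exponent greater than $(2n-2)/(2n-1)$, and it can fail at this exponent. The limiting measure is preserved by Fenchel-Moreau conjugation on the open orthant.

**Key words.** Abstract convexity, increasing convex-along-rays functions, min-type functions, best approximation, covering density.

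## 1. Introduction

An abstract convex function is an upper envelope of elementary functions, and in computations only finitely many of them can be kept. When the elementary functions are the shifts of min-type functions on $\mathbf R^n_+$, the envelopes are the lower semicontinuous (l.s.c) increasing convex-along-rays (ICAR) functions. This was proved for finite functions in [1] (see also [17]) and for functions with values in $\mathbf R\cup\{+\infty\}$ by Rubinov [16]. Finite envelopes of this kind are the lower models of the cutting angle method [2]. The representation theorems do not say how many elementary functions are needed for a given accuracy $\varepsilon$.

For convex bodies and polytopes the corresponding question is classical. Asymptotic formulas for smooth bodies are due to Schneider [18], Gruber [11] and Böröczky [5]. Gaubert, McEneaney and Qu [10] carried them over to $C^2$ semiconvex functions and quadratic elementary functions, where the order is $\varepsilon^{-n/2}$. For general Lipschitz functions and max-min-affine approximants the order is $\varepsilon^{-n}$; see [3]. To our knowledge, neither the order nor an asymptotic formula has been found for ICAR functions.

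We show that the exponent for ICAR functions is $n-\frac12$. We find the limit of the normalized number of functions for every l.s.c ICAR function and every compact set in the interior of its domain (Theorem 4.1). As in [11, 18], the problem is reduced to a covering problem. Here, however, a supporting function has a corner at its point of contact. The ellipsoids of the classical theory are replaced by spindles with simplicial cross-sections, whose affine shape depends on the gradient.

At the boundary of the domain an ICAR function can be very irregular: by [16, Proposition 3.3], its restriction to the unit simplex can be any l.s.c function. We determine the critical Hölder exponent for the formula to hold up to the boundary (Theorem 5.1 and Proposition 5.1). Finally, we show that the limiting measure is preserved by conjugation. We do not evaluate the covering density in general, but we do so for $x_1x_2$ on the unit square, where the number of functions is asymptotic to $\frac3{16}\varepsilon^{-3/2}$.

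## 2. Preliminaries

Throughout, $n\ge2$ and
$$d=n-\tfrac12 .$$
We use the following notation:

- $x\ge y$ and $x\gg y$ mean that $x_i\ge y_i$ and $x_i>y_i$, respectively, for all $i$;
- $[y,y']=\{x:y\le x\le y'\}$, $\mathbf 1=(1,\dots,1)$ and $\min v=\min_iv_i$;
- $e^u$ and $1/y$ are taken coordinatewise, and $p\cdot v=\sum_ip_iv_i$;
- $\langle l,x\rangle=\min\{l_ix_i:l_i>0\}$ for $l,x\in\mathbf R^n_+$, with $\langle0,x\rangle=0$.

Let $H$ be the set of functions $x\mapsto\langle l,x\rangle-c$ with $l\in\mathbf R^n_+$ and $c\in\mathbf R$. They are continuous, increasing and concave. The *support set* $s(f,H)$ consists of all $h\in H$ such that $h\le f$ on $\mathbf R^n_+$. A set $D\subset\mathbf R^n_+$ is *normal* if $[0,x]\subset D$ for every $x\in D$.

A function $f:\mathbf R^n_+\to\mathbf R\cup\{+\infty\}$ is *ICAR* if it is increasing and $\lambda\mapsto f(\lambda x)$ is convex on $[0,\infty)$ for each $x$. The endpoint $\lambda=0$ has to be included for the next theorem to hold.

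**Theorem 2.1.** [16, Theorem 4.2] *A function $f$ with $\operatorname{dom}f\neq\emptyset$ is the supremum of $s(f,H)$ if and only if it is l.s.c and ICAR.*

From now on $f$ is such a function, and $G$ is the interior of $\operatorname{dom}f$ in $\mathbf R^n$.

**Definition 2.1.** For $E\subset\operatorname{dom}f$ and $\varepsilon>0$, let $N(E,\varepsilon)$ be the least number of functions $h_j\in H$ such that
$$f-\varepsilon\le\max_jh_j\le f\quad\text{on }E.$$
Let $N_s(E,\varepsilon)$ be the least number when we also require $h_j\in s(f,H)$. The value $+\infty$ is allowed.

Both numbers increase with $E$, we have $N\le N_s$, and $N_s$ is subadditive in $E$. Since the members of $H$ are increasing, Theorem 2.1 gives the following fact.

**Lemma 2.1.** *Let $y\in\operatorname{dom}f$. If $x\ge y$ and $f(x)\le f(y)+\varepsilon/2$ for all $x\in E$, then $N_s(E,\varepsilon)\le1$.*

For $y\in G$ let $P(y)$ be the right derivative of $f(\lambda y)$ at $\lambda=1$. Since $x\ge\langle1/y,x\rangle y$, the function
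$$h_y(x)=f(y)+P(y)\big(\langle1/y,x\rangle-1\big)$$
belongs to $s(f,H)$. For $x\gg0$ and $\lambda>1$ we therefore have
$$f(y)-f(x)\le P(y)\max_i\log\frac{y_i}{x_i},\qquad 0\le P(y)\le\frac{f(\lambda y)-f(y)}{\lambda-1}.\tag{2.1}$$
In particular, $f$ is locally Lipschitz on $G$.

Let $U=\{u\in\mathbf R^n:u_n=0\}$, identified with $\mathbf R^{n-1}$. On the open orthant we use the *ray coordinates* $z=(t,u)\in(0,\infty)\times U$ given by $x=te^u$. Sets and members of $H$ keep their names in these coordinates, and $|E|$ denotes the measure of $E$ with respect to $dz=dt\,du$.

Put $F(t,u)=f(te^u)$. This function is convex in $t$, and we denote its right derivative in $t$ by $k(z)$. Then $P=tk$, and for $z'=(t',u')\in G$
$$h_{z'}(t,u)=F(z')+k(z')\big(te^{\min(u-u')}-t'\big).\tag{2.2}$$

By Rademacher's theorem, the second-order differentiability of convex functions of one variable, and Fubini's theorem, the following quantities exist almost everywhere in $G$:
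$$p_i=x_i\,\partial_if(x),\qquad q=\frac{\partial^2}{\partial\lambda^2}f(\lambda x)\Big|_{\lambda=1},\qquad a=\frac12F_{tt}=\frac q{2t^2}.$$
They are nonnegative. Moreover $\sum_ip_i=P$, and $\nabla_uF\cdot v=p\cdot v$ for $v\in U$. We write $b(z)=(a,p)$.

We next introduce the spindles. For any $b=(a,p)\in\mathbf R^{n+1}_+$ and $(\sigma,v)\in\mathbf R\times U$ let
$$g_b(\sigma,v)=a\sigma^2+\sum_ip_i(v_i-\min v),\qquad B(b)=\{g_b\le1\},\qquad T_\varepsilon(\sigma,v)=(\sqrt\varepsilon\,\sigma,\varepsilon v).$$
The map $T_\varepsilon$ has determinant $\varepsilon^d$, and $g_b\circ T_\varepsilon=\varepsilon g_b$.

If $b\gg0$, then $B(b)$ is a convex body. Its section at $\sigma$ is its section at $0$ multiplied by $1-a\sigma^2$. The part of the section at $0$ on which $v_j=\min v$ is a simplex of volume $p_j/((n-1)!\prod_ip_i)$. Hence
$$|B(b)|=\frac{\sqrt\pi}{\Gamma(n+\frac12)}\cdot\frac{\sum_ip_i}{\sqrt a\,\prod_ip_i}.\tag{2.3}$$

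Let $\theta(p)$ be the least density of a covering of $\mathbf R^n$ by translates of $B(b)$. By affine invariance it depends only on the ratios of the $p_i$. By Rogers' theorem, $1\le\theta(p)\le Cn\log n$ with an absolute constant $C$ [15]. Put $\nu(b)=\theta(p)/|B(b)|$ for $b\gg0$, and $\nu(b)=0$ otherwise.

We need a standard property of covering densities (see [15, Chapter 1]). If $b\gg0$ and $M_R$ is the least number of translates of $B(b)$ that cover $T_R[0,1]^n$, then
$$M_R\ge\nu(b)R^d,\qquad \lim_{R\to\infty}M_R/R^d=\nu(b).\tag{2.4}$$
Thus $\nu$ is increasing and positively homogeneous of degree $d$, and so it is continuous for $b\gg0$. By (2.3) and the boundedness of $\theta$, it is continuous on all of $\mathbf R^{n+1}_+$.

**Definition 2.2.** For a Borel set $E\subset\mathbf R^n_+$ put
$$\Omega_f(E)=\frac{\Gamma(n+\frac12)}{\sqrt{2\pi}}\int_{E\cap G}\theta(p(x))\,\sqrt{q(x)}\;\frac{\partial_1f(x)\cdots\partial_nf(x)}{x\cdot\nabla f(x)}\,dx,$$
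where the integrand is zero if some partial derivative vanishes.

Since $dx=x_1\cdots x_{n-1}\,dz$, formula (2.3) gives
$$\Omega_f(E)=\int_{E\cap G}\nu(b(z))\,dz.\tag{2.5}$$

## 3. Local structure of ICAR functions

An ICAR function has, almost everywhere, an expansion of second order along the ray and of first order across it. For $n=2$ this is a case of Krylov's theorem on functions that are convex in space and monotone in time [13]. Put
$$\Phi_{z,\varepsilon}(\sigma,v)=\frac{F(z+T_\varepsilon(\sigma,v))-F(z)-\sqrt\varepsilon\,k(z)\sigma}{\varepsilon}.$$

**Proposition 3.1.** *For almost every $z\in G$,*
$$\Phi_{z,\varepsilon}(\sigma,v)\to a(z)\sigma^2+p(z)\cdot v\qquad(\varepsilon\to0)\tag{3.1}$$
*uniformly on bounded sets.*

*Proof.* For $v=0$ this holds almost everywhere by the one-dimensional theory. By the theorems of Egorov and Lusin, almost all of $G$ is covered by countably many compact sets $A$ on each of which $p$ is continuous and
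$$F(t,u+v)-F(t,u)=p(t,u)\cdot v+o(|v|)$$
uniformly. For almost every $z=(t,u)\in A$, the number $t$ is a density point of $\{t':(t',u)\in A\}$. Fix such a point $z$ at which (3.1) holds for $v=0$.

Let $\varepsilon_j\to0$ and $v_j\to v$, and put $\varphi_j=\Phi_{z,\varepsilon_j}(\cdot,v_j)$. For each $\sigma$ we can choose $\sigma_j\to\sigma$ with $z_j=(t+\sqrt{\varepsilon_j}\sigma_j,u)\in A$. Then
$$\varphi_j(\sigma_j)=\Phi_{z,\varepsilon_j}(\sigma_j,0)+p(z_j)\cdot v_j+o(1)\to a(z)\sigma^2+p(z)\cdot v.$$
Apply this at two points on each side of a given bounded interval. Since the $\varphi_j$ are convex, they are equi-Lipschitz on that interval for large $j$. Hence they converge there uniformly to the stated limit. The sequences $\varepsilon_j$ and $v_j$ were arbitrary, so (3.1) follows. □

Call a compact set $A\subset G$ *regular* if $b$ is defined and continuous on $A$ and (3.1) is also uniform in $z\in A$. By Egorov and Lusin again, every measurable subset of $G$ of finite measure contains regular sets of nearly the same measure. On a regular set, convexity in $\sigma$ allows us to differentiate (3.1):
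$$k(z+T_\varepsilon(\sigma,v))=k(z)+\sqrt\varepsilon\,\big(2a(z)\sigma+o(1)\big),\tag{3.2}$$
with the same uniformity.

**Lemma 3.1.** *Let $A$ be regular. Uniformly for $z\in A$ and bounded $\xi,\xi'$, with $z'=z+T_\varepsilon\xi'$,*
$$(F-h_{z'})(z+T_\varepsilon\xi)=\varepsilon\big(g_{b(z)}(\xi-\xi')+o(1)\big).$$

*Proof.* Let $\xi=(\sigma,v)$ and $\xi'=(\sigma',v')$, and evaluate $k,a,p,P$ at $z$. By (3.1),
$$F(z+T_\varepsilon\xi)-F(z')=\sqrt\varepsilon\,k(\sigma-\sigma')+\varepsilon\big(a(\sigma^2-\sigma'^2)+p\cdot(v-v')+o(1)\big).$$
By (2.2) and (3.2),
$$h_{z'}(z+T_\varepsilon\xi)-F(z')=\sqrt\varepsilon\,k(\sigma-\sigma')+\varepsilon\big(2a\sigma'(\sigma-\sigma')+P\min(v-v')+o(1)\big).$$
Subtract, and use $P=\sum_ip_i$. □

We now show that no member of $H$ does better, even if it is required to lie below $f$ only on a given compact set.

Assign a *centre* $z_h=(t_h,u_h)$ to each $h=\langle l,\cdot\rangle-c$. If $l\gg0$, let $u_h=(\log(l_n/l_i))_i$, and let $t_h$ be a minimizer of the convex function $t\mapsto(F-h)(t,u_h)$ on $(0,\infty)$. If $l$ has a zero coordinate or there is no minimizer, choose $z_h$ arbitrarily.

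Let $A\subset K\subset G$ be compact. We say that $K$ is *thick along* $A$ if, whenever $z_j\in A$ and $\varepsilon_j\to0$, every $\xi\in\mathbf R\times U$ is a limit of points $\xi_j$ with $z_j+T_{\varepsilon_j}\xi_j\in K$.

Lebesgue measure is doubling for the metric $|t-t'|+|u-u'|^{1/2}$, so the density theorem holds for the balls of this metric [12, Chapter 1]. Egorov's theorem makes the convergence of densities uniform on large sets. Hence $K$ is thick along compact subsets whose measure is arbitrarily close to $|K|$.

**Lemma 3.2.** *Let $A\subset K$ be regular, with $b\gg0$ on $A$, and let $K$ be thick along $A$. Let $\eta>0$. For all sufficiently small $\varepsilon$, if $h\in H$, $h\le f$ on $K$, $z\in A$ and $h(z)\ge F(z)-\varepsilon$, then*
$$g_{b(z)}(z-z_h)\le(1+\eta)\varepsilon .$$

*Proof.* Suppose the conclusion fails along a sequence of triples $(\varepsilon,z,h)$ with $\varepsilon\to0$. We omit the index and write $z=(t,u)$ and $h=\langle l,\cdot\rangle-c$. Passing to a subsequence, we may assume that $z$ converges in $A$. Then $b(z)\to(a,p)\gg0$ and $tk(z)\to P=\sum_ip_i>0$.

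Let $\kappa=\langle l,e^u\rangle$. If $l\ne0$, define $w\in[0,\infty]^n$ by $l_ie^{u_i}=\kappa e^{\varepsilon w_i}$ when $l_i>0$, and by $w_i=\infty$ when $l_i=0$. If $l=0$, let $w=0$. In both cases $\min w=0$, so $|\min(v+w)|\le\max_i|v_i|$. For bounded $(\sigma,v)$ we obtain
$$\frac{(F-h)(z+T_\varepsilon(\sigma,v))}{\varepsilon}=\beta+\Phi_{z,\varepsilon}(\sigma,v)-\gamma\sigma-\kappa\big(t\min(v+w)+o(1)\big),\tag{3.3}$$
where
$$\beta=\frac{(F-h)(z)}{\varepsilon}\in[0,1],\qquad \gamma=\frac{\kappa-k(z)}{\sqrt\varepsilon}.$$

By thickness, (3.3) is nonnegative at points tending to $(1,0)$ and at points tending to $(-1,0)$. Hence
$$|\gamma|\le C(1+\kappa)\le C\big(1+k(z)+\sqrt\varepsilon\,|\gamma|\big).$$
So $\gamma$ is bounded and $t\kappa\to P$. In particular, $l\neq0$ eventually.

Pass to a subsequence along which $\beta,\gamma,w$ converge to $\bar\beta,\bar\gamma$ and $\bar w\in[0,\infty]^n$. Thickness and (3.3) give
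$$\bar\beta+a\sigma^2-\bar\gamma\sigma+p\cdot v-P\min(v+\bar w)\ge0$$
for all $\sigma$ and all $v\in U$. The left side is unchanged when a multiple of $\mathbf 1$ is added to $v$, so the inequality holds for all $v\in\mathbf R^n$. Take $\sigma=\bar\gamma/(2a)$ and $v_i=-\min(\bar w_i,M)$, so that $\min(v+\bar w)=0$. Letting $M\to\infty$, we get
$$\frac{\bar\gamma^2}{4a}+p\cdot\bar w\le\bar\beta\le1.\tag{3.4}$$

Thus $\bar w$ is finite. So eventually $l\gg0$ and $u-u_h=\varepsilon(w-w_n\mathbf 1)$. With $v=w_n\mathbf 1-w$, the convex functions (3.3) of $\sigma$ converge locally uniformly to $a\sigma^2-\bar\gamma\sigma+\mathrm{const}$. Their minimizers therefore exist eventually and tend to $\bar\gamma/(2a)$. In other words, $(t_h-t)/\sqrt\varepsilon\to\bar\gamma/(2a)$.

It follows that $g_{b(z)}(z-z_h)/\varepsilon$ tends to the left side of (3.4), a contradiction. □

## 4. The number of min-type functions

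Our main result is the following.

**Theorem 4.1.** *Let $f$ be a l.s.c ICAR function and let $K$ be a compact subset of the interior of $\operatorname{dom}f$. Then*
$$\lim_{\varepsilon\to0}\varepsilon^{n-1/2}N(K,\varepsilon)=\lim_{\varepsilon\to0}\varepsilon^{n-1/2}N_s(K,\varepsilon)=\Omega_f(K)<+\infty.\tag{4.1}$$

The proof uses two counting lemmas. By an *$\varepsilon$-cell* we mean a set $T_\varepsilon(j+[0,1)^n)$ with $j\in\mathbf Z^n$. It has volume $\varepsilon^d$. If $A$ is compact, the total volume of the $\varepsilon$-cells that meet $A$ tends to $|A|$ as $\varepsilon\to0$.

**Lemma 4.1.** *Let $K\subset G$ be compact. There is a constant $C$ such that, for all small $\varepsilon$, every integer $\lambda\ge1$ and every union $E$ of $m$ $\varepsilon$-cells each of which meets $K$,*
$$N_s(E,\varepsilon)\le C\big(\lambda m+\lambda^{-1}\varepsilon^{-d}+\varepsilon^{1-n}\big).$$

*Proof.* For small $\varepsilon$ the cells lie in a fixed compact neighbourhood of $K$ in $G$. Let the integer $\Lambda\ge1$ bound $k$ and $P$ there.

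For $(t,u)\in E$, round each $u_i$ down to a multiple of $\varepsilon/(2\Lambda)$. The new point lies in the same cell and below the old one in the order of $\mathbf R^n_+$. By (2.1), the value of $f$ drops by at most $\varepsilon/2$. Since minorants from $H$ are increasing, it suffices to approximate $f$ within $\varepsilon/2$ at the rounded points. These lie on $O(\varepsilon^{1-n})$ rays, and each cell meets $(2\Lambda)^{n-1}$ of the rays.

Consider a ray that meets $m'$ of the cells. Classify its points in $E$ by the pair
$$\big(\lfloor\lambda t/\sqrt\varepsilon\rfloor,\ \lfloor2k/(\lambda\sqrt\varepsilon)\rfloor\big).$$
Both entries increase with $t$, so there are at most $\lambda m'+2\Lambda/(\lambda\sqrt\varepsilon)+1$ classes. For $z,z'$ in one class, convexity gives
$$F(z)-h_{z'}(z)\le(k(z)-k(z'))(t-t')\le\varepsilon/2 .$$
Thus one function serves each class. Summing over the rays gives the bound. □

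**Lemma 4.2.** *Let $A$ be compact and $b\gg0$. If $A$ is covered by $m_\varepsilon$ translates of $T_\varepsilon B(b)$, then $\liminf_{\varepsilon\to0}\varepsilon^dm_\varepsilon\ge\nu(b)|A|$.*

*Proof.* Fix $\eta\in(0,1)$. The body $B'=B(b/(1+\eta))$ contains the $\rho$-neighbourhood of $B(b)$ for some $\rho>0$. Choose $R$ so large that each $R$-cell contains a translate of $T_{(1-\eta)R}[0,1]^n$ at distance greater than $\operatorname{diam}B'$ from the boundary of the cell. Call this translate the core of the cell.

The set $A_\varepsilon=T_{1/\varepsilon}A$ is covered by $m_\varepsilon$ translates of $B(b)$. Enlarge them to the corresponding translates of $B'$.

The number of $R$-cells that meet $A_\varepsilon$ is $(|A|+o(1))(R\varepsilon)^{-d}$, and the part of their union outside $A_\varepsilon$ has volume $o(\varepsilon^{-d})$. A cell containing a point at distance at least $\rho$ from $A_\varepsilon$ contributes at least a fixed positive amount to this volume. Hence all but $o(\varepsilon^{-d})$ of these cells are covered by the enlarged translates.

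By (2.4), the core of a covered cell meets at least $(1+\eta)^{-d}\nu(b)(1-\eta)^dR^d$ of the enlarged translates, and all of these lie inside the cell. Sum over the cells, let $\varepsilon\to0$, and then let $\eta\to0$. □

*Proof* (of Theorem 4.1). On $K$ the vector $p$ is bounded. The function $a$ is integrable on $K$, because $k$ is bounded on $K$, nonnegative, and increasing along rays. Hence $\nu(b+\mathbf 1)\le C\sqrt{a+1}$ is integrable on $K$, and $\Omega_f(K)<\infty$.

1) *Upper bound.* Fix $\eta\in(0,1)$. Choose finitely many disjoint regular sets $A_j\subset K$ and vectors $b^j\gg0$ such that
$$\Big|K\setminus\bigcup_jA_j\Big|<\eta,\qquad b\le b^j\le b+\eta\mathbf 1\quad\text{on }A_j.$$
Put $B_j=B((1+\eta)b^j)$. By (2.4) there is a perfect square $R$ such that, for each $j$, every $R\varepsilon$-cell is covered by at most $(1+\eta)^{d+1}\nu(b^j)R^d$ sets $z'+T_\varepsilon B_j$, each of which meets the cell.

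Suppose the cell meets $A_j$. Applying Lemma 3.1 at a common point, we get
$$F-h_{z'}\le\varepsilon\big((1+\eta)^{-1}+o(1)\big)\le\varepsilon\quad\text{on }z'+T_\varepsilon B_j$$
for small $\varepsilon$, uniformly over these cells. Their number is $(|A_j|+o(1))(R\varepsilon)^{-d}$.

Each $R\varepsilon$-cell is a union of $\varepsilon$-cells. So the remaining points of $K$ lie in $\varepsilon$-cells that meet $K$ and miss every $A_j$. For small $\varepsilon$ there are at most $\eta\varepsilon^{-d}$ such cells. Lemma 4.1 now gives
$$\limsup_{\varepsilon\to0}\varepsilon^dN_s(K,\varepsilon)\le(1+\eta)^{d+1}\int_K\nu(b+\eta\mathbf 1)\,dz+C(\lambda\eta+\lambda^{-1}).$$
Let $\eta\to0$, using dominated convergence, and then let $\lambda\to\infty$. The right side tends to $\Omega_f(K)$.

2) *Lower bound.* Fix $\eta>0$. Recall that $\nu(b)=0$ unless $b\gg0$. We can therefore choose finitely many disjoint sets $A_j\subset K$ satisfying the hypotheses of Lemma 3.2, and vectors $b^j\gg0$, such that
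$$b^j\le b\le(1+\eta)b^j\quad\text{on }A_j,\qquad\sum_j\Omega_f(A_j)\ge\Omega_f(K)-\eta.$$

Take a family of functions that realizes $N(K,\varepsilon)$. By Lemma 3.2, for small $\varepsilon$ the set $A_j$ is covered by the sets $z_h+T_\varepsilon B(b^j/(1+\eta))$, with $h$ in this family. The $A_j$ are at positive distances from each other, so for small $\varepsilon$ no $h$ is used for two of them. By Lemma 4.2,
$$\liminf_{\varepsilon\to0}\varepsilon^dN(K,\varepsilon)\ge(1+\eta)^{-d}\sum_j\nu(b^j)|A_j|\ge(1+\eta)^{-2d}\big(\Omega_f(K)-\eta\big).$$
Let $\eta\to0$ and use $N\le N_s$. □

**Remark 4.1.** The limit is positive exactly when $q>0$ and $\nabla f\gg0$ hold together on a subset of $K$ of positive measure. It is zero, for instance, when $f$ is positively homogeneous of the first degree.

**Remark 4.2.** Since $H$ is closed under shifts, $N(K,2\varepsilon)$ is the least number of functions with $|f-\max_jh_j|\le\varepsilon$ on $K$. So the theorem also covers two-sided uniform approximation.

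## 5. Approximation up to the boundary

Let $S=\{x\in\mathbf R^n_+:\sum_ix_i=1\}$. By [16, Proposition 3.3], the restriction of $f$ to $S$ may be finite and discontinuous, and then $N(S,\varepsilon)=\infty$ for small $\varepsilon$. So (4.1) cannot extend to the boundary of the domain without an additional hypothesis. Put
$$\alpha_n=\frac{n-1}{d}=\frac{2n-2}{2n-1}.$$

**Theorem 5.1.** *Let $f$ be a l.s.c ICAR function and let $K\subset\mathbf R^n_+$ be compact. Then (4.1) holds in each of the following cases:*

*a) $K$ lies in a compact normal set $D\subset\operatorname{dom}f$ on which $f$ is Hölder continuous with an exponent $\alpha\in(\alpha_n,1]$;*

*b) $f$ is real-valued and is Hölder continuous on bounded sets with some exponent $\alpha\in(0,1]$.*

Near the coordinate hyperplanes we need an estimate that improves when $f$ varies little in one coordinate direction. The idea of sampling position and slope together is taken from Dudley [8] and Bronshtein and Ivanov [6].

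**Lemma 5.1.** *Let $y\gg0$, $0<\delta\le1$, $Q=[y,e^\delta y]$ and $Q^*=[e^{-\delta}y,e^{3\delta}y]\subset\operatorname{dom}f$. Suppose that $f$ varies by at most $M$ on $Q^*$, and by at most $m$ on each segment in $Q^*$ parallel to one fixed coordinate axis. Then for $0<\varepsilon\le M$*
$$N_s(Q,\varepsilon)\le C\,(M/\varepsilon)^{n-3/2}(1+m/\varepsilon),$$
*where $C$ depends only on $n$.*

*Proof.* Permutations and positive rescalings of the coordinates preserve $H$. So we may assume that $y=\mathbf 1$ and that the axis is the first one. Then
$$Q\subset Z=\{(t,u):1\le t\le e^\delta,\ |u_i|\le\delta\}\subset[e^{-\delta}\mathbf 1,e^{2\delta}\mathbf 1]\subset G.$$
By (2.1), $k\le P\le M/\delta$ on $Z$.

Round $u_1,\dots,u_{n-1}$ down to the grid $-\delta+\frac{\varepsilon\delta}{2M}\mathbf Z$. As in Lemma 4.1, it suffices to approximate $f$ within $\varepsilon/2$ at the rounded points. There are at most $(5M/\varepsilon)^{n-2}$ possible values of $(u_2,\dots,u_{n-1})$. Fix one of them.

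Put $\mu=M/\delta^2$ and $\rho=\sqrt{\varepsilon/(2\mu)}$. To each rounded point $z=(t,u)$ assign a multiple $\tau$ of $\rho$ such that $|t+k(z)/\mu-\tau|\le\rho$. Since $t+k/\mu\in[1,1+3\delta]$, only $O(\sqrt{M/\varepsilon})$ values of $\tau$ occur. Fix one, and let
$$\Psi(z)=F(z)+\frac\mu2(t-\tau)^2.$$
For points $z,z'$ with this value of $\tau$,
$$\begin{aligned}F(z)-F(z')-k(z')(t-t')&=\Psi(z)-\Psi(z')-\frac\mu2(t-t')^2-\mu(t-t')\Big(t'+\frac{k(z')}\mu-\tau\Big)\\&\le\Psi(z)-\Psi(z')+\frac\varepsilon4 .\end{aligned}\tag{5.1}$$

By convexity the left side is at least $F(t,u)-F(t,u')$. This is at least $-m$, because the points $(t,u)$ and $(t,u')$ differ only in $x_1$. Hence $\Psi$ varies by at most $m+\varepsilon/4$ on the points under consideration. Divide them into at most $4m/\varepsilon+2$ classes, on each of which $\Psi$ varies by at most $\varepsilon/4$.

In each class choose a point $z'$ with the least value of $u_1$. For $z$ in the class we have $\min(u-u')=0$. By (2.2) the left side of (5.1) then equals $F(z)-h_{z'}(z)$, and it is at most $\varepsilon/2$. Multiplying the three counts completes the proof. □

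*Proof* (of Theorem 5.1). A dilation changes neither side of (4.1), so we may assume that $K\subset D\subset[0,1]^n$. In case b) we take $D=[0,1]^n$. Constants below may depend on $f$, $D$ and $\alpha$.

1) *A Whitney decomposition.* For $j\in\mathbf Z^n_+$ call $\prod_i[e^{-j_i-1},e^{-j_i}]$ the *block* $j$, and put $|j|=\max_ij_i$. In logarithmic coordinates the blocks are unit cubes. Their dyadic subcubes have the form $[y,e^\delta y]$, and we call them *boxes* of size $\delta$.

In case a) a box is *good* if $e^{3\delta}y\in D$. In case b) all boxes are good. Let $\mathcal W$ be the family of maximal good boxes. Its members lie in $G$ and cover the interior of $D$. The boundary of $D$ is a null set, since by normality it meets each ray of the open orthant at most once.

A box that meets $D$ and is not good has $y\in D$ and $e^{3\delta}y\notin D$. At most three boxes in a diagonal chain have this property. So each block contains $O(\delta^{1-n})$ such boxes of size $\delta$. Passing to parents, we see that each block also contains $O(\delta^{1-n})$ members of $\mathcal W$ of size $\delta$.

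2) *Good boxes.* Put $r=\varepsilon^{1/\alpha}$. For $Q\in\mathcal W$ of size $\delta$ in block $j$, Lemma 5.1 applies with $M=C\delta^\alpha$ and $m=C\delta^\alpha e^{-\alpha|j|}$, where $C\ge1$. If $\delta\ge r$, it gives
$$N_s(Q,\varepsilon)\le C'(\delta/r)^{\alpha(n-3/2)}+c_Q\,\varepsilon^{-d},\qquad c_Q=C'\delta^{\alpha d}e^{-\alpha|j|}.\tag{5.2}$$
We have $\sum_{Q\in\mathcal W}c_Q<\infty$. In case a) this follows from $\alpha d>n-1$, and in case b) only $\delta=1$ occurs.

Let $\mathcal W_\varepsilon$ consist of the members of $\mathcal W$ with $\delta\ge r$ and $|j|\le\log(1/r)$. Consider the sum of the first terms in (5.2) over $\mathcal W_\varepsilon$. In case a) each term is at most $C'(\delta/r)^{n-1}$, so the sum is $O(r^{1-n}\log^{n+1}(1/r))$. In case b) the sum is $O(\varepsilon^{3/2-n}\log^n(1/r))$. Both are $o(\varepsilon^{-d})$.

3) *The remainder.* Let $E_\varepsilon$ be the part of $D$ not covered by $\mathcal W_\varepsilon$. We claim that $N_s(E_\varepsilon,\varepsilon)=o(\varepsilon^{-d})$.

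In case a), a point of $E_\varepsilon$ either has a coordinate less than $r$, or lies in a box of size $\delta\in[r,2r)$ that is not good and belongs to a block with $|j|\le\log(1/r)$. Hence, for fixed $c>0$, the set $E_\varepsilon$ meets $O(r^{1-n}\log^n(1/r))$ cubes of the Euclidean grid with mesh $cr$. The least vertex of each such cube belongs to $D$. If $c$ is small, Lemma 2.1 shows that one function serves the part of $D$ in each cube. The claim follows from $(n-1)/\alpha<d$.

In case b), every $x\in E_\varepsilon$ has a coordinate less than $r$. Round the coordinates less than $r$ down to multiples of $cr$, obtaining $x'$. Then round the other coordinates down to numbers $re^{ic\varepsilon}$, $i\in\mathbf Z_+$, obtaining $y\ge e^{-c\varepsilon}x'$. By Hölder continuity and convexity along rays,
$$f(x)-f(y)\le Cc^\alpha\varepsilon+c\varepsilon\big(f(2x')-f(x')\big)\le\varepsilon/2$$
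if $c$ is small. There are $O((\varepsilon^{-1}\log(1/r))^{n-1})$ possible points $y$, so Lemma 2.1 again proves the claim.

4) *Conclusion.* Let $\mathcal W_0\subset\mathcal W$ be finite, and let $K_0$ be the part of $K$ covered by $\mathcal W_0$. This is a compact subset of $G$. By steps 2 and 3,
$$N(K_0,\varepsilon)\le N(K,\varepsilon)\le N_s(K,\varepsilon)\le N_s(K_0,\varepsilon)+\varepsilon^{-d}\sum_{Q\in\mathcal W\setminus\mathcal W_0}c_Q+o(\varepsilon^{-d}).$$
Apply Theorem 4.1 to $K_0$, and then let $\mathcal W_0$ increase to $\mathcal W$. The sum tends to zero and $\Omega_f(K_0)$ increases to $\Omega_f(K)$. This gives both limits in (4.1). Their finiteness follows from the displayed upper bound for any one $\mathcal W_0$. □

The exponent in case a) cannot be lowered. We show this with a lacunary series of Weierstrass type.

**Proposition 5.1.** *Let $D=\{x\in\mathbf R^n_+:\sum_ix_i\le1\}$ and $0<\alpha<1$. There is a l.s.c ICAR function $f$, finite and Hölder continuous with exponent $\alpha$ on $D$, such that $\Omega_f(D)=0$ and*
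$$N(D,\varepsilon)\ge N(S,\varepsilon)\ge c\,\varepsilon^{-(n-1)/\alpha}$$
*for some $c>0$ and all small $\varepsilon$. In particular, (4.1) fails for $K=D$ when $\alpha\le\alpha_n$.*

*Proof.* We use the $\ell^1$ norm. Let $r_j=s^j$ for $j\ge1$, where $s>0$ is small. Let $Y_j$ be a maximal subset of $\{y\in S:y\ge\mathbf 1/(2n)\}$ with mutual distances at least $6r_j$. It has at least $cr_j^{1-n}$ points. Put
$$f_j(x)=r_j^{\alpha-1}\max\Big(0,\ \max_{y\in Y_j}\langle1/y,x\rangle-1+r_j\Big),\qquad f=\sum_{j\ge1}f_j .$$
As a sum of nonnegative continuous ICAR functions, $f$ is l.s.c and ICAR.

The function $f_j$ has Lipschitz constant at most $2nr_j^{\alpha-1}$. Since $\langle1/y,x\rangle\le\sum_ix_i$ for $y\in Y_j$, we have $0\le f_j\le r_j^\alpha$ on $D$, with $f_j=r_j^\alpha$ on $Y_j$. For the same reason $f_j$ vanishes where $\sum_ix_i\le1-r_j$. So in the interior of $D$ the function $f$ is locally piecewise linear along rays, and $\Omega_f(D)=0$.

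Write $f=f_{<j}+f_j+f_{>j}$. If $s$ is small enough, then for all $j$ the function $f_{<j}$ has Lipschitz constant at most $r_j^{\alpha-1}/24$, and $0\le f_{>j}\le r_j^\alpha/4$ on $D$. Choosing $j$ with $r_{j+1}<\|x-x'\|\le r_j$ gives the Hölder condition.

Let $\varepsilon\le r_j^\alpha/4$. Suppose that $h\in H$ satisfies $h\le f$ on $S$, and that $h\ge f-\varepsilon$ at two distinct points $y,y'\in Y_j$. Let $x$ be the point of the segment joining them with $\|x-y\|=3r_j$. Then $x$ is at distance at least $3r_j$ from all of $Y_j$.

We have $f_j(x)=0$. Otherwise $x\ge(1-r_j)y''$ for some $y''\in Y_j$, and since $x,y''\in S$ this would give $\|x-y''\|\le2r_j$. Therefore
$$f(x)\le f_{<j}(y)+\tfrac18r_j^\alpha+\tfrac14r_j^\alpha .$$
On the other hand, concavity of $h$ gives
$$h(x)\ge f_{<j}(y)-\tfrac18r_j^\alpha+r_j^\alpha-\varepsilon\ge f_{<j}(y)+\tfrac58r_j^\alpha .$$
This contradicts $h\le f$ on $S$. Thus $N(S,\varepsilon)$ is at least the number of points of $Y_j$. It remains to take the largest $j$ with $\varepsilon\le r_j^\alpha/4$. □

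## 6. Conjugate functions and an example

The Fenchel-Moreau conjugate
$$f_L^*(l)=\sup_x\big(\langle l,x\rangle-f(x)\big)$$
need not be increasing on $\mathbf R^n_+$ [16, Example 4.1]. On the open orthant, however, it coincides with
$$f^\sharp(l)=\sup_x\Big(\min_{1\le i\le n}l_ix_i-f(x)\Big),$$
which is l.s.c and ICAR. The measure $\Omega_{f^\sharp}$ depends only on these common values. For $x\in G$ let $J(x)=P(x)/x$ be the vector that generates the supporting function $h_x$.

**Theorem 6.1.** *The image of the measure $\Omega_f$ under $J$ is $\Omega_{f^\sharp}$. In particular, the two measures have the same total mass, finite or infinite.*

*Proof.* If $l\gg0$, then $x\ge\langle l,x\rangle/l$. So the supremum defining $f^\sharp(l)$ may be restricted to the ray through $1/l$. For $k>0$ this gives
$$F^*(k,u):=f^\sharp(ke^{-u})=\sup_{t\ge0}\big(kt-F(t,u)\big).$$

Fix $u$. The graphs of the subdifferentials of $F(\cdot,u)$ and $F^*(\cdot,u)$ form the same monotone curve in the quadrant $t,k>0$. Parametrize this curve by $s=t+k$, as in [14]. Then $t(s)$ and $k(s)$ are increasing and Lipschitz.

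At almost every $s$ with $t'(s)>0$ we have $k'=F_{tt}\,t'$. By change of variables, the image of $\sqrt{t'k'}\,ds$ under $t(s)$ is $\sqrt{F_{tt}}\,dt$. Symmetrically, its image under $k(s)$ is $\sqrt{F^*_{kk}}\,dk$. Here both measures are taken on the interiors of the domains, and intervals on which $F$ or $F^*$ is constant carry no mass. Integrating in $u$, we see that $(t,u)\mapsto(k(t,u),u)$ maps $\sqrt{F_{tt}}\,dt\,du$ to $\sqrt{F^*_{kk}}\,dk\,du$.

Both measures are absolutely continuous. So for almost every $(t,u)$ with respect to the first one, $F$ is differentiable at $(t,u)$ and $F^*$ is differentiable at the image point $(k,u)$. The nonnegative function $F(t,u)+F^*(k,u)-tk$ vanishes there. Hence
$$\nabla_uF^*=-\nabla_uF,\qquad kF_k^*=tk=tF_t .$$

The point $J(x)$ has ray coordinates $(k,-u)$. These equalities therefore say that the vector $p$ of $f^\sharp$ at $J(x)$ equals the vector $p$ of $f$ at $x$. Since $\nu(b)=\sqrt{F_{tt}}\;\nu(\frac12,p)$, the theorem follows from (2.5). □

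**Example 6.1.** Let $f(x)=x_1^{m_1}\cdots x_n^{m_n}$, where all $m_i>0$ and $m=\sum_im_i>1$ (compare [16, Example 3.1]). Then $p_i=m_if$ and $q=m(m-1)f$. Case b) of Theorem 5.1 applies, and integration gives
$$\lim_{\varepsilon\to0}\varepsilon^{n-1/2}N([0,1]^n,\varepsilon)=\frac{\Gamma(n+\frac12)}{\sqrt{2\pi}\,(n-\frac12)^n}\,\sqrt{1-\frac1m}\;\theta(m_1,\dots,m_n).$$

We compute $\theta(1,1)$. The corresponding body $B=\{\sigma^2+|v_1|\le1\}$ is centrally symmetric and has area $8/3$. For a centrally symmetric convex disc, the translative covering density equals its area divided by the largest area of an inscribed hexagon [4, 9]. This hexagon may be taken centrally symmetric [7], and then its area is twice that of the triangle on alternate vertices.

Two vertices of any inscribed triangle lie on the same parabolic arc, say at $\sigma=c\pm e$ with $e\ge0$ and $|c|+e\le1$. The vertical distance of the third vertex from the line through them is at most $2+2c^2-e^2$, which is at most $(2-e)^2$. So the triangle has area at most $e(2-e)^2\le32/27$. The hexagon with vertices $(\pm1,0)$ and $(\pm\frac13,\pm\frac89)$ has area $64/27$. Therefore $\theta(1,1)=9/8$, and for $f(x)=x_1x_2$ we obtain
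$$N([0,1]^2,\varepsilon)\sim N_s([0,1]^2,\varepsilon)\sim\frac3{16}\,\varepsilon^{-3/2}\qquad(\varepsilon\to0).$$
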